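# A Short Analysis of the Opaque Top-*k* Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

An opaque top-$k$ query ranks data by an expensive black-box function. Chang and Nargesian answer such queries with an $\varepsilon$-greedy bandit. Their main theorem says that after $T$ iterations, the expected sum of the $k$ best scores is at least $(1-e^{-1-1/(2T)})\,\mathrm{OPT}-\tilde O(T^{2/3})$, where $\mathrm{OPT}$ is the adaptive optimum. We give a short, self-contained proof. One inequality about thresholds replaces the reduction to stochastic submodular maximization, and one counting argument replaces the high-probability analysis. The only statistical fact needed is the variance of a binomial proportion. The constants are explicit and independent of $k$, and the proof covers all bounded non-negative scores.

## 1 Introduction

Analysts often rank records by the output of a learned model. A query engine cannot see inside the model, and scoring every record may take too long. Chang and Nargesian [3] cluster the records in advance and let a bandit algorithm decide which cluster to sample next.

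### 1.1 Opaque Top-*k* Queries

This problem differs from an ordinary bandit because a new score is useful only if it beats the $k$th best score found so far. We call that score the *threshold*.

**Example 1.1.** An archivist wants the 100 photographs that a model rates highest. One cluster always scores 5. Another scores 9 with probability 0.1, and 0 otherwise. The first cluster offers more at the start. Once the threshold reaches 5, only the second can help.

The main guarantee for this problem is Theorem 4.4 of [3]. Its proof shows that the objective is diminishing-returns submodular, lifts this property to sampling budgets by a coupling, and invokes a theorem of Asadpour and Nazerzadeh [1]. It then builds a clean event from three layers of concentration bounds and solves a recurrence with varying coefficients. We know of no other proof.

### 1.2 Solution Sketch

Our proof rests on two observations.

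1. **Every threshold bounds the optimum.** The best $k$ scores sum to at most $k\tau$ plus the total excess of all scores over $\tau$. This bounds every adaptive algorithm at once, with no submodularity and no coupling.
2. **Every estimate is charged once.** The arm with the worst estimate is pulled with probability at least $T^{-1/3}/L$, where $L$ is the number of arms. Pulling it retires that estimate. This bounds the total error with no clean event and no lower bound on any arm's sample count.

We fix the model in § 2 and the algorithm in § 3. The whole proof is in § 4. Earlier work is credited in § 5. In § 6, which the proof does not need, we remove the logarithm and explain the scope of the theorem. We close in § 7.

## 2 Problem Definition

### 2.1 Sum-of-Top-*k* Objective

For a finite multiset $S$ of non-negative numbers, let $S_{(j)}$ be its $j$th largest element, or $0$ if $|S|<j$. The objective is $\mathrm{STK}(S)=S_{(1)}+\dots+S_{(k)}$. Write $u^+=\max(u,0)$. A new score either displaces $S_{(k)}$ or changes nothing, and each of the $k$ summands is at least $S_{(k)}$. Hence

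$$
\mathrm{STK}(S\cup\{x\})-\mathrm{STK}(S)=(x-S_{(k)})^+,
\qquad
kS_{(k)}\le \mathrm{STK}(S). \tag{1}
$$

### 2.2 Abstract Problem

**Definition 2.1 (Top-$k$ bandit [3]).** The arms are unknown distributions $\mathcal D_1,\dots,\mathcal D_L$ on $[0,M]$. In iteration $t=1,\dots,T$, an algorithm picks an arm $l_t$ and receives a fresh sample $x_t\sim\mathcal D_{l_t}$. Let $S_t$ be the multiset $\{x_1,\dots,x_t\}$. We write $\mathrm{OPT}$ for the supremum of $\mathbb E[\mathrm{STK}(S_T)]$ over all adaptive algorithms, including those that know $T$ and the distributions.

In [3], the scores lie in a finite set of non-negative integers, which is a special case.

The threshold in iteration $t$ is $\tau_t=(S_{t-1})_{(k)}$. The *gain* of arm $l$ at threshold $\tau$, and the best gain, are

$$
g_l(\tau)=\mathbb E_{X\sim\mathcal D_l}\big[(X-\tau)^+\big],
\qquad
g(\tau)=\max_l g_l(\tau).
$$

## 3 Top-*k* Bandit Algorithm

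Let $N_l(t)$ be the number of pulls of arm $l$ before iteration $t$. The *estimated gain* of arm $l$ is the average of $(x-\tau_t)^+$ over the $N_l(t)$ scores $x$ it has returned. Iteration $t$ of the algorithm [3, § 3.1] is as follows.

- **Explore.** With probability $t^{-1/3}$, pull a uniformly random arm.
- **Exploit.** Otherwise, pull an arm of largest estimated gain.

Ties may be broken in any way. While some arm is unvisited, an exploitation step may pull any arm.

This is Algorithm 1 of [3] in the form analyzed there: the arms never run out, and the histograms keep a count for each possible score. We show in § 6.2 why the theorem must be read this way.

## 4 Analysis

We first bound $\mathrm{OPT}$ in terms of the best gain (§ 4.1). We then show that the algorithm collects nearly the best gain on average (§ 4.2).

### 4.1 Objective Function Analysis

**Lemma 4.1.** For every $\tau\ge0$, we have $\mathrm{OPT}\le k\tau+T\,g(\tau)$.

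*Proof.* Run any algorithm. Every score satisfies $x\le\tau+(x-\tau)^+$, and $\mathrm{STK}(S_T)$ is a sum of at most $k$ scores. So

$$
\mathrm{STK}(S_T)\le k\tau+\sum_{t=1}^T(x_t-\tau)^+ .
$$

Given $l_t$, the $t$th term of the sum has mean $g_{l_t}(\tau)\le g(\tau)$. Take expectations. ∎

### 4.2 Regret Analysis

The following is Theorem 4.4 of [3], with explicit constants.

**Theorem 4.2.** For all $k,L,T\ge1$ and all distributions on $[0,M]$, the algorithm of § 3 satisfies

$$
\mathbb E[\mathrm{STK}(S_T)]\ \ge\ \Big(1-e^{-1-\frac1{2T}}\Big)\mathrm{OPT}-4LM\,T^{2/3}\sqrt{1+\ln T}.
$$

We bound the total estimation error, convert it into lost gain, and then track the gap to $\mathrm{OPT}$.

*Proof.* Rescale so that $M=1$. Draw an infinite i.i.d. tape for each arm in advance, and let the $n$th pull of the arm return the $n$th entry. Let $P_l(y)=\Pr_{X\sim\mathcal D_l}[X>y]$, and let $\hat P_{l,n}(y)$ be the fraction of the first $n$ entries on tape $l$ that exceed $y$. Define the *error* of arm $l$ after $n$ pulls by

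$$
e_{l,0}=1,\qquad e_{l,n}=\int_0^1\big|\hat P_{l,n}(y)-P_l(y)\big|\,dy\quad(n\ge1).
$$

For fixed $n\ge1$, Cauchy–Schwarz gives $\mathbb E[e_{l,n}^2]\le\int_0^1\operatorname{Var}\hat P_{l,n}(y)\,dy\le 1/(4n)$. Thus $\mathbb E[e_{l,n}^2]\le1/(n+1)$ for all $n\ge0$. Let $W_t=\max_l e_{l,N_l(t)}$ be the worst error at the start of iteration $t$.

**Step 1: Total error.** Condition on the tapes and the first $t-1$ iterations. This fixes an arm whose error is $W_t$, and exploration pulls that arm with probability $t^{-1/3}/L\ge T^{-1/3}/L$. Therefore

$$
\mathbb E[W_t^2]\le LT^{1/3}\,\mathbb E\big[e_{l_t,N_{l_t}(t)}^2\big].
$$

A pull increases the arm's count, so in every run the pairs $(l_t,N_{l_t}(t))$ are distinct. Summing over $t$ gives

$$
\sum_{t=1}^T\mathbb E[W_t^2]\ \le\ LT^{1/3}\sum_{l=1}^L\sum_{n=0}^{T-1}\mathbb E[e_{l,n}^2]. \tag{2}
$$

The right side is at most $L^2T^{1/3}(1+\ln T)$. By Cauchy–Schwarz,

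$$
\sum_{t=1}^T\mathbb E[W_t]\le LT^{2/3}\sqrt{1+\ln T}. \tag{3}
$$

**Step 2: Lost gain.** For $x,\tau\in[0,1]$ we have $(x-\tau)^+=\int_\tau^1\mathbf 1[x>y]\,dy$. So each visited arm's estimated gain is within $W_t$ of its true gain, whatever the threshold. An exploitation step therefore has $g_{l_t}(\tau_t)\ge g(\tau_t)-2W_t$. This also holds if some arm is unvisited, because then $W_t=1$. An exploration step loses at most $1$. Hence

$$
\mathbb E[g_{l_t}(\tau_t)]\ge\mathbb E[g(\tau_t)]-r_t,
\qquad\text{where } r_t=t^{-1/3}+2\,\mathbb E[W_t]. \tag{4}
$$

**Step 3: The gap.** Let $\delta_t=\mathrm{OPT}-\mathbb E[\mathrm{STK}(S_t)]$. Lemma 4.1 holds for every $\tau$, so it holds at the random value $\tau_t$. With (1), it gives

$$
T\,g(\tau_t)\ge\mathrm{OPT}-k\tau_t\ge\mathrm{OPT}-\mathrm{STK}(S_{t-1}).
$$

By (1) and (4), it follows that

$$
\delta_{t-1}-\delta_t=\mathbb E[g_{l_t}(\tau_t)]\ge\frac{\delta_{t-1}}T-r_t .
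$$

That is, $\delta_t\le(1-1/T)\,\delta_{t-1}+r_t$. Since $\delta_0=\mathrm{OPT}$ and $r_t\ge0$,

$$
\delta_T\le\Big(1-\frac1T\Big)^T\mathrm{OPT}+\sum_{t=1}^Tr_t
\le e^{-1-\frac1{2T}}\,\mathrm{OPT}+\frac32T^{2/3}+2\sum_{t=1}^T\mathbb E[W_t]. \tag{5}
$$

The last step uses $1-u\le e^{-u-u^2/2}$ for $u\in[0,1]$, and $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$. Substituting (3) proves the theorem. ∎

## 5 Related Work

**Top-$k$ bandits.** The model, the algorithm and the theorem are due to Chang and Nargesian [3]. For $k=1$, the objective is that of extreme bandits [2]. Our contribution is the proof, whose ingredients have the precedents below.

**Threshold bounds.** The inequality behind Lemma 4.1 is classical. Lai and Robbins [7] used it for the maximum, and Ogryczak and Tamir [10] for the sum of the $k$ largest values. It is also a common bound on the optimum in prophet inequalities; see, for example, [8].

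**Greedy maximization.** The recurrence in Step 3 goes back to Nemhauser, Wolsey and Fisher [9]. Asadpour and Nazerzadeh [1, Theorem 4] obtained the ratio $1-1/e$ against adaptive policies for general monotone submodular objectives with known distributions. Lemma 4.1 does the work for which [3] cites that result.

**Analyses of $\varepsilon$-greedy.** The usual analysis shows that, with high probability, all arms have enough samples and accurate estimates; see Slivkins [11] for this method and for reward tapes. Step 1 instead follows an idea from Foster and Rakhlin's treatment of contextual bandits [4]. They transfer squared error from an arbitrary action to the action played, and then appeal to a regression oracle. In place of the oracle we use a harmonic sum over sample counts. That sum is also a standard device, used for instance by Hu and Ghuge [6] in a model where a whole stochastic optimization problem is replayed in each round.

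## 6 Discussion

### 6.1 Removing the logarithm

Theorem 4.4 of [3] has the additive term $\tilde O(T^{2/3})$, while the introduction there writes $O(T^{2/3})$. The same counting argument gives this sharper form too. We use Hoeffding's inequality [5]: the mean of $n$ i.i.d. Bernoulli variables differs from its expectation by more than $u>0$ with probability at most $2e^{-2nu^2}$.

**Proposition 6.1.** Theorem 4.2 also holds with the additive term $6LM\,T^{2/3}$.

*Proof.* Take $M=1$. By (5), it suffices to show $\sum_t\mathbb E[W_t]\le2LT^{2/3}$. Let $\eta=LT^{-1/3}$. If $\eta\ge1$, this follows from $W_t\le1$. Otherwise, let $\phi(u)=(u-\eta)^+$. For $n\ge1$, Jensen's and Hoeffding's inequalities give

$$
\mathbb E[\phi(e_{l,n})]\le\int_0^1\mathbb E\big[\phi\big(|\hat P_{l,n}(y)-P_l(y)|\big)\big]\,dy\le\int_\eta^1 2e^{-2nu^2}\,du .
$$

Since $\sum_{n\ge1}2e^{-2nu^2}=2/(e^{2u^2}-1)\le u^{-2}$, we get

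$$
\sum_{n\ge0}\mathbb E[\phi(e_{l,n})]\le1+\int_\eta^1u^{-2}\,du=\frac1\eta .
$$

The derivation of (2) used only that squares are non-negative, so (2) holds with $\phi$ in place of squaring. As $W_t\le\eta+\phi(W_t)$,

$$
\sum_{t=1}^T\mathbb E[W_t]\le\eta T+\frac{L^2T^{1/3}}\eta=2LT^{2/3}. \qquad ∎
$$

### 6.2 Scope of the theorem

**Uniformity in $k$.** We always have $\mathrm{OPT}\le kM$. If the hidden constant could depend on $k$, the guarantee would therefore hold for every algorithm. The theorem has content because it is uniform in $k$.

**Exact counts.** The implementation in [3] groups scores into a few buckets and treats each bucket as uniform. The analysis there does not model this approximation, and the uniform guarantee can fail under it.

To see this, let $k=T$, so that the threshold is always $0$. Let arm 1 always return $1$. Let arm 2 return $100$ with probability $1/1000$, and $0$ otherwise. Then $\mathrm{OPT}=T$.

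With the default parameters of [3], the histogram of arm 1 stays within $[0,1.1]$. After arm 2 first returns $100$, its histogram has eight equal buckets on $[0,110]$, so its estimated gain is at least $110/16>1.1$. Every later exploitation step picks arm 2. The expected number of iterations before this happens is at most $2000\,T^{1/3}$. So arm 1 is pulled $O(T^{2/3})$ times in expectation, and $\mathbb E[\mathrm{STK}(S_T)]=T/10+O(T^{2/3})$.

## 7 Conclusion

The guarantee of Chang and Nargesian follows from a threshold bound on the optimum (Lemma 4.1) and a count that charges each estimate once (inequality (2)). The proof needs neither submodular optimization nor a clean event, and it applies to all bounded non-negative scores.
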